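# Learning Heuristics for A* with Arbitrary Edge Costs: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic fitted to sample instances is useful only if A* performs similarly on new ones. The number of samples needed is governed by the pseudo-dimension of the algorithm's performance. On $n$ states, Futuhi and Sturtevant bound this dimension by $O(n\log n)$, and by $O(m\log n)$ for a pattern database (PDB) with $m$ entries, provided all edges have the same cost. We remove that assumption. First, we show that $O(n\log n)$ holds for arbitrary real edge costs and every performance measure, and that it is optimal. For A* with reopening, this closes the gap between the $\Omega(n)$ and $O(n^2\log n)$ bounds of Sakaue and Oki. Second, we show that the dimension for PDBs with arbitrary costs is $O(m\log m\log n)$, with a matching lower bound on a single fixed graph when $n\ge m^{2+\eta}$. The analysis also gives bounds polylogarithmic in $n$ for goal-dependent ReLU heuristics. These last two upper bounds require reopening: without it, a PDB with four entries can have dimension $\Omega(n)$.

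## 1 Introduction

A* (Hart et al., 1968) searches for a cheap path by expanding states in an order set by a heuristic. The heuristic may be a table with one value per state, a pattern database (Culberson & Schaeffer, 1998), or a neural network, and each of these can be fitted to data. Fitted heuristics are often inconsistent. A* may then reopen states, and with unequal edge costs it may do so exponentially often (Martelli, 1977). This raises a question: *do unequal edge costs increase the amount of training data that A\* needs?*

The known bounds leave room for a large increase. Sakaue & Oki (2022) bounded the pseudo-dimension by $O(n^2\log n)$ for arbitrary costs and by $O(n\log n)$ for polynomially bounded integer costs. They also proved a lower bound of $\Omega(n)$. Futuhi & Sturtevant (2026) assumed equal costs. Their main theorem gives $O(n\log n)$, and they extended it to PDBs and neural networks. Both papers count the possible $g$-costs of a state, and with arbitrary costs there can be $(n-2)!$ of these.

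We improve these results in two directions. First, we give upper bounds that do not count $g$-costs. We show that a run of A*, however long, is determined by logarithmically many rounds of comparisons between heuristic values. This handles PDBs and neural networks. Combined with a sampling argument, it also gives our main result: the $O(n\log n)$ theorem holds without the equal-cost assumption.

Second, we prove matching lower bounds. They hold for a natural performance measure, namely whether A* returns a suboptimal path.

| Heuristic class | Earlier, equal costs | Earlier, arbitrary costs | This paper, arbitrary costs |
|---|---|---|---|
| $h\in\mathbb R^n$ | $O(n\log n)$ | $O(n^2\log n)$ and $\Omega(n)$ | $\Theta(n\log n)$ |
| PDB with $m$ entries | $O(m\log n)$ | $O(mn\log n)$ | $O(m\log m\log n)$, tight for $n\ge m^{2+\eta}$ |

The entry $O(mn\log n)$ is what the argument of Sakaue & Oki gives with $m$ parameters.

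## 2 Background

Let $V$ be a set of $n\ge2$ states. We write $[k]=\{1,\dots,k\}$ and take logarithms in base 2. Instances are drawn from an unknown distribution $\mathcal D$ on a set $\Pi$.

**Assumption 1.** An instance $x\in\Pi$ consists of a directed graph on $V$, positive real edge costs $c$, a start state, and a goal reachable from the start.

All of these may vary with $x$. The graph also varies in Sakaue & Oki (2022). Futuhi & Sturtevant (2026) vary only the start, and we call that special case the *fixed-graph model*. Our upper bounds cover both models.

**A\* Algorithm.** Initially OPEN contains the start, with $g=0$, and all other states have $g=\infty$. Each iteration selects a state $v$ in OPEN minimizing $f(v)=g(v)+h(v)$. If $v$ is the goal, the path given by the parent pointers is returned. Otherwise $v$ is *expanded* and moved to CLOSED. During the expansion, each child $w$ with $g(v)+c(v,w)<g(w)$ receives this smaller $g$-cost and the parent $v$, and is placed in OPEN. If $w$ was in CLOSED, it leaves CLOSED, and we say it is *reopened*. The variant that ignores closed children appears only in Theorem 5.

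**Assumption 2.** Ties in $f$ are broken by a fixed total order on $V$.

**Abstraction-Based Heuristics.** Given a fixed abstraction $\phi:V\to[m]$, a learned PDB is a heuristic $h=\theta\circ\phi$ with $\theta\in\mathbb R^m$.

**Preliminaries for Sample Complexity Analysis.** A class $\mathcal U$ of real functions on $\Pi$ *shatters* $x_1,\dots,x_N$ if there are thresholds $z_i$ such that the tests $u(x_i)\ge z_i$ take all $2^N$ patterns as $u$ ranges over $\mathcal U$. The largest such $N$ is the pseudo-dimension $\mathrm{Pdim}(\mathcal U)$.

**Proposition 1** (Mohri et al., 2018, Theorem 11.8). *Suppose that $\mathcal U$ has values in $[0,H]$ and $\mathrm{Pdim}(\mathcal U)\le d\le N$. With probability at least $1-\delta$ over $N$ independent instances, the sample mean and the expectation of every $u\in\mathcal U$ differ by $O\big(H\sqrt{(d\log(eN/d)+\log(1/\delta))/N}\big)$.*

**Performance measure.** The *run* of A* is its sequence of OPEN lists, CLOSED lists and parent pointers. We allow the same measures as both earlier papers.

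**Assumption 3.** The utility $u_h(x)\in[0,H]$ is a function of $x$ and the run of A* with heuristic $h$ on $x$.

We write $\mathcal U$ for the class of functions $u_h$, with $h$ ranging over the heuristics under discussion. Proofs and further related work are in the appendix.

## 3 Sample Complexity Analysis

We begin with a short description of a run. A *label* is a pair $(\gamma,v)\in\mathbb R\times V$, and its *value* is $\gamma+h(v)$. Order labels by value, breaking ties by Assumption 2, and denote this total order by $\preceq_h$. Thus A* selects the least label $(g(v),v)$ in OPEN. The translation $t+(\gamma,v)=(t+\gamma,v)$ preserves the order.

All walks have at least one edge. The labels of a walk $v_0,\dots,v_k$ are $(\gamma_i,v_i)$ for $1\le i\le k$, where $\gamma_i$ is the cost of its first $i$ edges. Its *peak* is its largest label. Define
$$B_h(u,v)=\text{the least peak of a walk from $u$ to $v$},$$
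with $B_h(u,v)=\infty$ if there is no walk. Deleting a cycle among $v_1,\dots,v_k$ cannot raise the peak, so the minimum is attained by a walk with at most $n$ edges.

**Definition 1.** The *profile* of $h$ on $x$ consists of all the labels $B_h(u,v)$ and, for each $u$, the order $\preceq_h$ on $\{B_h(u,v):v\in V\}$.

**Lemma 1.** *Two heuristics with the same profile on $x$ have the same run on $x$.*

A *comparison* asks for the sign of $h(v)-h(v')+t$, for chosen $v,v'\in V$ and $t\in\mathbb R$. A *round* is a batch of tests chosen using only the instance and the answers from earlier rounds.

**Lemma 2.** *If $h$ takes at most $\ell$ distinct values, its profile on $x$ can be determined in $1+\lceil\log\ell\rceil$ rounds of at most $n^7$ comparisons each.*

Our main theorem is the following.

**Theorem 1.** *For $h\in\mathbb R^n$ and arbitrary edge costs, $\mathrm{Pdim}(\mathcal U)=O(n\log n)$.*

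Lemma 2 costs $O(\log^2 n)$ per parameter, which is too much when there are $n$ parameters. The proof therefore first reduces the problem to $O(n)$ searches, each with its own bound on $f$. Each search compares each $h(v)$ with a single threshold. The thresholds of $k$ randomly chosen searches confine every $h(v)$ to an interval that contains few other thresholds. Moving $h(v)$ to a random end of this interval gives a family with only $k+2$ parameters. We apply Lemma 2 to these families, for $k$ decreasing geometrically from $n/\log n$.

**Extension to PDB Heuristics.** A PDB has $m$ parameters and takes at most $m$ values, so Lemma 2 applies directly.

**Theorem 2.** *For PDBs with $2\le m\le n$ entries and arbitrary edge costs, $\mathrm{Pdim}(\mathcal U)=O(m\log m\log n)$.*

**Remarks on the upper bounds.** Neither bound depends on the size or precision of the costs. Theorem 1 also holds when zero costs are allowed, as they are in Sakaue & Oki (2022). The fixed-graph model has at most $n$ instances, so Theorem 1 is informative when the graph or its costs vary, while Theorem 2 is informative in both models. Theorem 2 exceeds the equal-cost bound by a factor $\log m$, and Section 4 shows that this factor is necessary.

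### 3.1 Upper bounds on the expected suboptimality

Let $C_h(x)$ and $C^*(x)$ be the returned and optimal costs, and suppose that $C_h-C^*\le H$. By Theorem 1 and Proposition 1, with probability at least $1-\delta$, every $h\in\mathbb R^n$ satisfies
$$\mathbb E_{x\sim\mathcal D}[C_h(x)-C^*(x)]\le\frac1N\sum_{i=1}^N\big(C_h(x_i)-C^*(x_i)\big)+\widetilde O\Big(H\sqrt{\tfrac{n+\log(1/\delta)}{N}}\Big).$$
For arbitrary costs, both earlier papers have $n^2$ in this inequality. They obtain $n$ by replacing the observed suboptimality with an upper bound based on inconsistency or inadmissibility. That replacement is no longer needed. For PDBs, Theorem 2 replaces $n$ by $m\log m\log n$.

### 3.2 Sample Complexity using Neural Networks

Consider a feedforward ReLU network with $L\ge1$ hidden layers, $U$ hidden units, $W$ parameters and one real output. On instance $x$, let $h(v)$ be its output on a feature vector $\mathrm{Rep}(x,v)$. The features may depend on the goal and on the edge costs.

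**Theorem 3.** *For these heuristics and arbitrary edge costs, $\mathrm{Pdim}(\mathcal U)=O\big(W(L+\log n)\log(nU)\big)$.*

The neural bounds of Futuhi & Sturtevant (2026) have smaller logarithmic factors in a narrower setting, with equal costs, finitely many output classes, and a prescribed set of states for each instance. Theorem 3 needs none of these conditions.

## 4 Lower Bounds

In this section, $u_h(x)=1$ if A* returns a suboptimal path and $u_h(x)=0$ otherwise.

**Theorem 4.**

*(a) For $h\in\mathbb R^n$, there are instances with a common start and goal for which $\mathrm{Pdim}(\mathcal U)=\Omega(n\log n)$.*

*(b) Fix $\eta>0$. For $m\ge7$ and sufficiently large $n\ge m^{2+\eta}$, there are a weighted graph on $n$ states and an abstraction into $[m]$ for which $\mathrm{Pdim}(\mathcal U)=\Omega_\eta(m\log m\log n)$ in the fixed-graph model.*

The PDBs in (b) have nonnegative entries, so one ReLU unit with one-hot features computes them. Taking $n=m^3$ shows that the term $W\log^2n$ in Theorem 3 cannot be reduced in general.

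Theorems 2 and 3 fail if reopening is disabled.

**Theorem 5.** *For A\* without reopening, there is a class of PDBs with four entries, only one of which varies, with $\mathrm{Pdim}(\mathcal U)\ge\lfloor n/5\rfloor$. In the fixed-graph model, such a class can have dimension $\Omega(\sqrt n)$.*

## 5 Conclusion and Future Work

With reopening, the $O(n\log n)$ bound for A* holds for arbitrary edge costs and is tight. For a PDB much smaller than its graph, the equal-cost bound increases by exactly a factor of order $\log m$. Our bounds do not match for all intermediate sizes $m=n^{1-o(1)}$. When the graph may vary, we conjecture that the answer is $\Theta(m\log m\log(2n/m))$ throughout. We have also not determined the best dependence on depth in Theorem 3.

# Appendix

## A Related Work

The closest works are Sakaue & Oki (2022), who formulated the learning problem, and Futuhi & Sturtevant (2026), who introduced its PDB and neural versions. Both belong to data-driven algorithm design (Gupta & Roughgarden, 2017). General bounds in that area take a piecewise or logical description of the utility as input (Balcan et al., 2021; Nguyen & Nguyen, 2026). For A*, the difficulty is to find a small description. Barral et al. (2026) and Sahay (2026) address the separate problem of making learned heuristics admissible.

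Several ideas in our proofs come from elsewhere. Dechter & Pearl (1985) showed that the minimax value of $f$ along paths governs best-first search, and Lemma 3 is a version of their observation. The merging in Lemma 2 is inspired by the divide-and-conquer bounds for parametric and time-dependent shortest paths (Gusfield, 1980; Foschini et al., 2014). Counting sign patterns in rounds follows Bartlett et al. (1998). The proof of Theorem 1 uses sampling in the style of Clarkson & Shor (1989), a random assignment as in random separation (Cai et al., 2006), and the usual support-vector compression of a linear system. The schedule in Theorem 4 is a ternary form of the bit-reversal sequence that Wilber (1989) used for search trees.

## B Proofs for Heuristic Functions in $\mathbb R^n$

We omit the subscript $h$ when it is clear.

### B.1 The profile determines the run

**Lemma 3.** *Suppose that $u$ has been expanded with $g(u)=\gamma$. At any later iteration in which $z$ is not in CLOSED, the selected label is $\preceq\gamma+B(u,z)$.*

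*Proof.* We may assume that a walk $u=v_0,\dots,v_k=z$ attains $B(u,z)$. Let $\gamma_i$ be its prefix costs, and let $j\ge1$ be the first index with $v_j$ not in CLOSED. The expansion of $u$ gave $g(v_1)\le\gamma+\gamma_1$. Every closed state has been expanded with its current $g$-cost, since any improvement reopens it. By induction, $g(v_i)\le\gamma+\gamma_i$ for $1\le i\le j$. Hence $v_j$ is in OPEN with a label $\preceq\gamma+B(u,z)$. ∎

**Proof of Lemma 1.** A* *creates* the label $(g(v),v)$ when it sets $g(v)$. Since $g(v)$ strictly decreases, no label is created twice. Joining each label to the label whose expansion created it gives a rooted tree.

Suppose that the runs of $h$ and $h'$ agree until an iteration where they select different labels $\lambda$ and $\lambda'$. Neither label has been expanded, so neither is an ancestor of the other. Let $(\gamma,u)$ be their lowest common ancestor. Let $P$ and $P'$ be the tree paths from it to $\lambda$ and $\lambda'$, with the ancestor removed. These are disjoint, nonempty sets of labels.

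Each label of $P'$ stays in OPEN until its expansion creates the next one, and $\lambda'$ is still in OPEN. So some label of $P'$ is in OPEN at every iteration after the expansion of $(\gamma,u)$, up to and including the present one. The same holds for $P$.

Let $b$ be the largest $B(u,v)$ over the states $v$ of $P$, and define $b'$ likewise for $P'$. Since the profiles agree, $b$ and $b'$ are the same labels under both heuristics and compare in the same way.

Let $\mu$ be the $\preceq_h$-largest label of $P$. The prefixes of $P$ show that $\gamma+b\preceq_h\mu$. When the run of $h$ selects $\mu$, OPEN contains a state of $P$ and a state of $P'$. Lemma 3 then gives $\mu\preceq_h\gamma+b$ and $\mu\preceq_h\gamma+b'$. Therefore $\gamma+b=\mu\in P$ and $b\preceq b'$.

The same argument for $h'$ gives $\gamma+b'\in P'$ and $b'\preceq b$. Hence $b=b'$, so $P$ and $P'$ share a label. This is a contradiction. ∎

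### B.2 Determining the profile in few rounds

**Proof of Lemma 2.** The first round compares all pairs $h(v),h(v')$. It divides $V$ into levels $V_1,\dots,V_p$ of equal heuristic value, in decreasing order, with $p\le\ell$. Because costs are positive:

> $(*)$ If a label with state in $V_i$ precedes a label with state in $V_j$ on a walk, and $i\ge j$, then the first label is $\preceq$ the second.

An *$a$-walk* is a walk whose states after the first lie in $V_{\ge a}=\bigcup_{i\ge a}V_i$. Let $B_a(u,v)$ be the least peak of an $a$-walk from $u$ to $v$. For an interval $I=[a,b]$, put $V_I=\bigcup_{i\in I}V_i$. The *$I$-profile* consists of $B_a(u,v)$ for all $u\in V$ and $v\in V_I$, together with their order for each $u$. We want the $[1,p]$-profile.

For $I=[a,a]$, property $(*)$ shows that $B_a(u,v)=(\gamma,v)$, where $\gamma$ is the least cost of an $a$-walk from $u$ to $v$. Since $h$ is constant on $V_a$, this $I$-profile needs no further comparisons.

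Now suppose that the profiles of $J=[a,e]$ and $J'=[e+1,b]$ are known, and let $I=[a,b]$. Fix $u$. For each $z\in V_J$ with $B_a(u,z)\ne\infty$, put
$$A_z=\{w\in V_J:B_a(u,w)\preceq B_a(u,z)\}.$$
For $w\in A_z$, let $\delta_z(w)$ be the least cost of a walk from $u$ to $w$ whose states after the first lie in $A_z\cup V_{\ge e+1}$. The $J$-profile determines these sets and numbers.

We claim that a walk attaining $\delta_z(w)$ exists and has peak $\preceq B_a(u,z)$. For $y\in A_z$, consider a walk attaining $B_a(u,y)$. Its prefixes show that, after its first state, it meets $V_J$ only in $A_z$. Thus $\delta_z(y)$ is finite and $(\delta_z(y),y)\preceq B_a(u,z)$. A walk attaining $\delta_z(w)$ reaches each of its later states $y\in A_z$ at cost $\delta_z(y)$. By $(*)$, its other labels are at most its last label. This proves the claim.

For $v\in V_{J'}$ we now have
$$B_a(u,v)=\min\Big\{B_{e+1}(u,v),\ \min_{z}\min_{w\in A_z}\max\big\{B_a(u,z),\ \delta_z(w)+B_{e+1}(w,v)\big\}\Big\}.\tag{1}$$
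By the claim and concatenation of walks, the left side is at most the right side.

For the converse, take a walk attaining $B_a(u,v)$. If it does not meet $V_J$ after its first state, it is an $(e+1)$-walk. Otherwise, among its later states in $V_J$, let $w$ be the last and let $z$ maximize $B_a(u,z)$. Then $B_a(u,z)$ is at most the peak of the walk. The part ending at $w$ costs at least $\delta_z(w)$, and the remainder is an $(e+1)$-walk. So the term for $(z,w)$ is at most the peak, which proves (1).

For each $u$, consider the known labels $B_a(u,z)$, $B_{e+1}(u,v)$ and $\delta_z(w)+B_{e+1}(w,v)$. There are at most $|V_J|+|V_{J'}|+|V_J|^2|V_{J'}|\le|V_I|^3$ of them. By (1), comparing all pairs determines the $I$-profile. We merge disjoint pairs of adjacent intervals in the same round, using at most $n\sum_I|V_I|^6\le n^7$ comparisons. After $\lceil\log p\rceil$ such rounds, one interval remains. ∎

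The upper bounds use strict positivity of costs only in $(*)$. If zero costs are allowed, make each state its own level, in decreasing order of the labels $(0,v)$. Then $(*)$ still holds, and so does Lemma 2 with $\ell=n$. This is the only case needed for Theorems 1 and 3.

**Lemma 4.** *Suppose that each of $N$ outcomes depends on a common parameter $\mathbf w\in\mathbb R^W$. Suppose also that each is determined by $r$ rounds of at most $Q$ sign tests of polynomials in $\mathbf w$ of degree at most $D$. Then there are at most $\big(8eD\max\{1,NQ/W\}\big)^{rW}$ joint outcomes. If the utility of every instance is determined in this way, then*
$$\mathrm{Pdim}(\mathcal U)\le2rW\log(8erQD).$$

*Proof.* Any $s\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDs/W)^W$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Goldberg & Jerrum, 1995). Once all earlier answers are fixed, the next round tests at most $NQ$ fixed polynomials. Multiplying over the rounds gives the first bound.

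If $N=rWz$ instances are shattered and $z\ge4$, then $2^z\le8erQDz\le8erQD\,2^{z/2}$. Hence $z\le2\log(8erQD)$, and this inequality also holds when $z<4$. ∎

### B.3 Counting searches with a bound on $f$

A *source* is a pair $(x,u)\in\Pi\times V$. For $F\in\mathbb R$, its *reach set* $S_h(F)$ contains the states reachable from $u$ by a walk whose labels all have value at most $F$. Equivalently, $v\in S_h(F)$ when $B_h(u,v)$ has value at most $F$. A given profile therefore allows at most $n+1$ reach sets for each source.

For $S\subseteq V$, let $d_S(v)$ be the least cost of a walk from $u$ to $v$ whose interior states lie in $S$, or $\infty$ if there is none. This number does not depend on $h$.

**Lemma 5.** *We have $S=S_h(F)$ if and only if, for every $v\in V$,*
$$v\in S\iff h(v)\le F-d_S(v).\tag{2}$$

*Proof.* All labels of a walk attaining $d_S(v)$ have the form $(d_S(y),y)$.

Let $S=S_h(F)$. A walk witnessing $v\in S$ has its interior in $S$, which gives the forward implication in (2). Now suppose that $d_S(v)+h(v)\le F$. Apply the forward implication to the interior of a walk attaining $d_S(v)$. All labels of this walk have value at most $F$, so $v\in S$.

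Conversely, suppose that (2) holds. For $v\in S$, a walk attaining $d_S(v)$ witnesses $v\in S_h(F)$. Along any walk whose labels have value at most $F$, induction using (2) puts each successive state in $S$. ∎

Let $R(K)$ be the maximum, over lists of $K$ sources, of the number of tuples of reach sets $(S_1,\dots,S_K)$. Here all sources use a common $h\in\mathbb R^n$, source $i$ uses its own bound $F_i$, and both $h$ and the bounds vary.

**Lemma 6.** *For $1\le k\le K\le2n+2$,*
$$\log R(K)\le\log R(k)+\frac{2nK}{k}+O\big(K\log n+k\log^2n\big).$$

*Proof.* Fix the sources. For each realizable tuple, fix a realization $h,F_1,\dots,F_K$. Put $\tau_{iv}=F_i-d_{S_i}(v)$, with the distance measured for source $i$. By Lemma 5, $v\in S_i$ exactly when $h(v)\le\tau_{iv}$. Choose $M\ge\max_v|h(v)|$. Choose $\varepsilon>0$ so that $\tau_{iv}+\varepsilon\le h(v)$ whenever $v\notin S_i$.

*Sampling.* For $A\subseteq[K]$ of size $k$, define
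$$h^+(v)=\min\big(\{M\}\cup\{\tau_{iv}:i\in A,\ v\in S_i\}\big),$$
$$h^-(v)=\max\big(\{-M\}\cup\{\tau_{iv}+\varepsilon:i\in A,\ v\notin S_i\}\big).$$
Then $h^-\le h\le h^+$. Consider replacing $h(v)$ by $h^-(v)$ or $h^+(v)$ in the test $h(v)\le\tau_{iv}$. At least one replacement preserves the answer: $h^-(v)$ does if $v\in S_i$, and $h^+(v)$ does otherwise. Call $(i,v)$ *critical* if only one does.

Suppose that $(i,v)$ is critical. If $v\in S_i$, then $\tau_{iv}$ is strictly below every $\tau_{jv}$ with $j\in A$ and $v\in S_j$. If $v\notin S_i$, it is strictly above every $\tau_{jv}$ with $j\in A$ and $v\notin S_j$.

Take $A$ uniformly at random. In any fixed ordered subset of $[K]$, the expected number of elements that precede all its sampled elements is at most $(K-k)/(k+1)\le K/k$. Applying this twice for each $v$, the expected number of critical pairs is at most $2nK/k$. Assign to the tuple a set $A$ with at most this many critical pairs.

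*Random endpoints.* For $\sigma\in\{-,+\}^{[K]\times V}$, give source $i$ its own heuristic $h_i(v)=h^{\sigma_{iv}}(v)$. Call $\sigma$ *good* for the tuple if all the answers are preserved. In that case, Lemma 5 shows that source $i$ has reach set $S_i$ under $h_i$ and $F_i$.

Only the critical pairs constrain $\sigma$, so a uniformly random $\sigma$ is good with probability at least $2^{-2nK/k}$. By averaging, there is one pair $(A,\sigma)$ such that at least a $2^{-K-2nK/k}$ fraction of all tuples have $A$ assigned and $\sigma$ good. It remains to count these tuples.

*Counting.* There are at most $R(k)$ choices of $(S_i)_{i\in A}$. Fix one, which fixes all $d_{S_i}$ with $i\in A$. Each $h_i$ is now a fixed function of
$$\mathbf w=\big((F_j)_{j\in A},M,\varepsilon\big)\in\mathbb R^{k+2}.$$
One round of $O(nk^2)$ linear tests resolves the minima and maxima defining $h^\pm$. After it, every $h_i(v)$ is affine in $\mathbf w$. By Lemma 2, another $1+\lceil\log n\rceil$ rounds of $n^7$ linear tests determine the profile of $h_i$ on the instance of source $i$.

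Lemma 4 bounds the number of joint profiles by $2^{O(k\log^2n)}$. Each joint profile allows at most $(n+1)^K$ tuples of reach sets. Thus
$$R(K)\le2^{K+2nK/k}\,R(k)\,2^{O(k\log^2n)}\,(n+1)^K.\qquad∎$$

**Lemma 7.** $\log R(2n+2)=O(n\log n)$.

*Proof.* Let $2^s$ be the largest power of two not exceeding $n/\log n$. Lemma 6 with $K=2n+2$ and $k=2^s$ gives $\log R(2n+2)\le\log R(2^s)+O(n\log n)$. Next apply it with $K=2^j$ and $k=2^{j-1}$, for $j=s,\dots,1$. Since $R(1)\le2^n$,
$$\log R(2^s)\le n+\sum_{j=1}^s\big(4n+O(2^j\log^2n)\big)=O(n\log n).\qquad∎$$

### B.4 Proof of Theorem 1

Fix $N$ instances. Let $\Gamma$ be the finite set consisting of $0$ and the costs of their walks with at most $n$ edges. The finite labels $B_h(u,v)$ and $(d_S(v),v)$ lie in $\Gamma\times V$. So do the labels created by A*, because a path in the tree of created labels cannot repeat a state.

Call $h$ *generic* if distinct labels in $\Gamma\times V$ have distinct values. Generic heuristics are dense. For small $\varepsilon>0$, adding $i\varepsilon$ to the heuristic value of the $i$th state in the tie order makes $h$ generic and preserves $\preceq_h$ on $\Gamma\times V$. The runs are then unchanged. By Lemma 1, it suffices to count the joint profiles of generic heuristics.

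*A polyhedron on which the profile is constant.* Let $h$ be generic. For a source $(x,u)$ with $x$ in the sample, let
$$\mathcal L(x,u)=\{(d_S(v),v):\ S=S_h(F)\text{ for some }F,\ d_S(v)<\infty\}.$$
Let $P(h)$ be the set of heuristics that put the values of each $\mathcal L(x,u)$ in the same strict order as $h$ does. This set is open. We claim that every generic $h'\in P(h)$ has the same joint profile as $h$.

Fix a source. Choose an increasing bijection $\psi:\mathbb R\to\mathbb R$ sending the $h$-value of each label in $\mathcal L(x,u)$ to its $h'$-value. Lemma 5 gives $S_{h'}(\psi(F))=S_h(F)$ for all $F$. So if $B_h(u,v)$ has $h$-value $F$, then $B_{h'}(u,v)$ has $h'$-value $\psi(F)$.

For this $F$ and $S=S_h(F)$, a walk attaining $d_S(v)$ has all its labels in $\mathcal L(x,u)$, with values at most $F$. Its peak must then have value exactly $F$. As $h$ is generic, this peak is $B_h(u,v)$. Hence $B_h(u,v)\in\mathcal L(x,u)$, and its $h'$-value is $\psi(F)$. As $h'$ is generic, $B_{h'}(u,v)=B_h(u,v)$. The orders agree because $\psi$ is increasing, and infinite entries do not depend on the heuristic. This proves the claim.

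*Compression.* The set $P(h)$ is defined by finitely many inequalities $\gamma+h'(v)<\gamma'+h'(v')$. Consider the corresponding system in $(z,t)\in\mathbb R^n\times\mathbb R$:
$$t\ge1,\qquad z(v')-z(v)+t(\gamma'-\gamma)\ge1\quad\text{for each such inequality}.$$
A large multiple of $(h,1)$ satisfies it. Let $(z,t)$ be its unique solution of least Euclidean norm, and put $\kappa(h)=z/t\in P(h)$.

If $\kappa(h_1)=\kappa(h_2)$, then $P(h_1)\cap P(h_2)$ is nonempty and open, so it contains a generic heuristic. By the claim, $h_1$ and $h_2$ have the same joint profile. It therefore suffices to count the values of $\kappa$.

The optimality conditions express $(z,t)$ as a nonnegative combination of normals of tight constraints. By Carathéodory's theorem for cones, $n+1$ normals suffice. So $(z,t)$ is also the least-norm solution of $t\ge1$ together with a list of $n+1$ of the other constraints, allowing repetitions. The case with no other constraints contributes one value of $\kappa$.

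Each listed constraint is specified by an instance, three states $u,v,v'$, and two reach sets of the source under $h$. There are at most $(Nn^3)^{n+1}$ choices of the instances and states. For each choice, there are at most $R(2n+2)$ choices of the reach sets. If the instances are shattered, then
$$2^N\le1+(Nn^3)^{n+1}R(2n+2).$$
By Lemma 7, $N\le(n+1)\log N+O(n\log n)$, and so $N=O(n\log n)$. ∎

## C Proofs for PDBs and Neural Networks

**Proof of Theorem 2.** Each comparison is an affine test on $\theta\in\mathbb R^m$. By Lemmas 1 and 2, Lemma 4 applies with $W=m$, $D=1$, $Q=n^7$ and $r=1+\lceil\log m\rceil$. ∎

**Proof of Theorem 3.** In round $i\le L$, test the signs of the inputs to all units of hidden layer $i$, on all $n$ feature vectors of the instance. Given the earlier answers, these are at most $nU$ polynomials of degree at most $i$ in the parameters. After $L$ rounds, every $h(v)$ is a known polynomial of degree at most $L+1$.

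Now apply Lemmas 1 and 2. Lemma 4 holds with $r=L+1+\lceil\log n\rceil$, $Q=\max\{nU,n^7\}$ and $D=L+1$. The bound follows because $L\le U$. ∎

## D Proofs of the Lower Bounds

### D.1 Simulating counter programs

A *program* is a nonempty sequence $O_0,O_1,\dots$ of at most $T$ nonempty finite sets of integer pairs $(\tau,\alpha)$. It receives an initial counter $\xi\in\mathbb Z$ and inputs $\theta_0,\dots,\theta_{T-1}\in\mathbb Z$. At step $t$, with counter $p$, it may choose any $(\tau,\alpha)\in O_t$ with $p-\theta_t\ge\tau$ and add $\alpha$ to the counter. It *accepts* if some sequence of choices completes all its steps.

Suppose that $\xi$ and all $\theta_t,\tau,\alpha$ have absolute value at most $M$. Put $\Delta=2M+1$ and $C=10T\Delta$. For a finite set of programs, build the following graph.

- A start $s$ has an edge to an *anchor*, and the anchor has an edge to the goal. Both edges cost 1.
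- A program of length $T'$ has its own *junctions* $v_0,\dots,v_{T'}$. The edges $s\to v_0$ and $v_{T'}\to\text{goal}$ cost 1.
- Each $(\tau,\alpha)\in O_t$ has a *test state* $w$. The edge $v_t\to w$ costs $\Delta+\tau$, and $w\to v_{t+1}$ costs $\Delta-\tau-\alpha$.

All costs are positive and independent of $\xi$ and $\theta$. Set
$$h(\text{anchor})=C+\xi-1,\qquad h(w)=C+\theta_t-(2t+1)\Delta-\tfrac32$$
for every test state $w$ of step $t$, and set $h=0$ elsewhere. These values are nonnegative.

**Lemma 8.** *A\* returns a suboptimal path on this graph if and only if one of the programs accepts.*

*Proof.* The only optimal path passes through the anchor, whose label has value $F=C+\xi$. Every path costs at most $2+T(2\Delta+M)<F$, so states with $h=0$ always have value below $F$.

A path to $v_t$ whose choices give counter $p$ costs $1+2t\Delta-(p-\xi)$. Continuing to the test state of $(\tau,\alpha)$ gives the value
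$$F-(p-\theta_t-\tau)-\tfrac12.$$
This is below $F$ if the choice is permitted, and above $F$ otherwise.

If a program accepts, some path to the goal has all its values below $F$. By Lemma 3 the anchor is never selected, so the returned path is suboptimal.

Suppose that no program accepts. By Lemma 3 and the path through the anchor, every selected label has value at most $F$. All ancestors of the selected goal label were selected. If they passed through a program, they would give an accepting sequence of choices. Hence the parent of the goal is the anchor. ∎

### D.2 Proof of Theorem 4

Fix integers $d,b\ge1$, and put $T=3^d$, $q=2^b$ and $Z=4q$. We store $bdT/3$ bits in $2T$ integers so that each bit can be read by a few programs.

*Digits and scales.* Take a complete ternary tree of depth $d$, with nodes named by strings over $\{0,1,2\}$. A node $\nu$ of depth $i<d$ holds digits $y_{\nu,j}\in\{0,\dots,q-1\}$ for $0\le j<3^{d-i-1}$. There are $dT/3$ digits in total. Define
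$$\epsilon_{i,j}=Z^{2T(d-i)-j},\qquad\Lambda_{i,j}=Z^{2T(d-i)+j+1}.$$
These are distinct positive powers of $Z$. Every scale at a greater depth is smaller than every scale at depth $i$.

*Registers.* Node $\nu$ has three registers $X_0,X_1,X_2$, one for each child. We drop $\nu$ and $i$ from the notation when they are fixed. Initially $X_0=X_2=0$ and $X_1=\sum_j\epsilon_jy_j$.

At time $t=\sum_{i<d}t_i3^i\in\{0,\dots,T-1\}$, the *active leaf* is $(t_0,\dots,t_{d-1})$, and all its proper ancestors are *visited*. Successive visits to a node pass through its children in the order $0,1,2,0,1,2,\dots$. Name these visits $(j,0),(j,1),(j,2)$ for $0\le j<3^{d-i-1}$. They update the registers as follows.

| Visit | Leading terms just before the update | Update |
|---|---|---|
| $(j,0)$ | $X_1-X_0\approx\epsilon_jy_j$ | add $\Lambda_jy_j$ to $X_1$ |
| $(j,1)$ | $X_2-X_1\approx-\Lambda_jy_j$ and $X_0-X_1\approx-\Lambda_jy_j$ | add $-\Lambda_jy_j$ to $X_2$ |
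| $(j,2)$ | $X_0-X_2\approx\Lambda_jy_j$ | add $(\Lambda_j+\epsilon_j)y_j$ to $X_0$ |

Here $\approx$ omits a combination of smaller powers of $Z$, with coefficients of absolute value at most $2(q-1)$. To verify the middle column, put $Y_j=\sum_{j'<j}\Lambda_{j'}y_{j'}$. By induction, just before visit $(j,0)$,
$$X_0=Y_j+\sum_{j'<j}\epsilon_{j'}y_{j'},\qquad X_1=Y_j+\sum_{j'}\epsilon_{j'}y_{j'},\qquad X_2=-Y_j.$$
The stated differences follow by applying the three updates in turn.

*Inputs.* For a leaf $k$, let $p_k(t)$ be the sum, just before time $t$, of the $d$ registers belonging to the children on its root-to-leaf path. Define
$$\xi_k=p_k(0),\qquad\theta_t=p_{(t_0,\dots,t_{d-1})}(t).$$

Suppose that $k$ separates from the active leaf at a node $\nu$ of depth $i$. The registers above $\nu$ cancel in $p_k(t)-\theta_t$. What remains is $X_{k_i}-X_{t_i}$ plus contributions from deeper nodes. In each case in the table,
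$$p_k(t)-\theta_t=\rho c+\zeta,\qquad|\zeta|<\frac{2(q-1)}{Z-1}\,\rho<\frac\rho2,\tag{3}$$
where $\rho\in\{\epsilon_j,\Lambda_j\}$ and $c=\pm y_j$ are the scale and coefficient of the displayed leading term.

*A program that follows $p_k$.* An update at time $t$ affects $p_k$ only if $k$ separates from the active leaf at a depth $i$ with $k_i\equiv t_i+1\pmod3$. In that case exactly one of its registers is updated. The increment is $\lambda c$, where $c$ is as in (3) and $\lambda$ is $\Lambda_j$ or $\Lambda_j+\epsilon_j$. Define
$$O^k_t=\big\{\big((c'-\tfrac12)\rho,\ \lambda c'\big)\big\},$$
where $c'$ ranges over the $q$ possible values of $c$. These are integer pairs because $Z$ is even. By (3), the counter $p_k(t)$ permits exactly the choices $c'\le c$.

At all other times, let $O^k_t=\{(-M_0,0)\}$, where $M_0$ bounds every $|p_k(t)-\theta_t|$ over all digit assignments. None of these sets depends on the digits.

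With counter $p_k(t)$, the largest permitted increment is $p_k(t+1)-p_k(t)$. A smaller counter permits no additional choices. By induction, starting from $\xi_k$:

> $(**)$ Some sequence of choices has counter $p_k(t)$ at every time $t$, and no sequence has a larger counter at any time.

*Testing a digit.* Fix $\nu$, $j$ and $a\in\{0,\dots,q-1\}$. Let $k$ be the leaf obtained by appending zeros to $\nu$. Let $t'<t''$ be the times of visits $(j,1)$ and $(j,2)$ to $\nu$. End the program $O^k$ with step $t''$, and replace steps $t'$ and $t''$ by
$$\{((-a-\tfrac12)\Lambda_j,\,0)\}\qquad\text{and}\qquad\{((a-\tfrac12)\Lambda_j,\,0)\},$$
respectively. The original increment at $t'$ was also zero.

By (3), the counter $p_k(t')$ passes the first test exactly when $y_{\nu,j}\le a$. The counter $p_k(t'')$ passes the second exactly when $y_{\nu,j}\ge a$. By $(**)$, the modified program accepts exactly when $y_{\nu,j}=a$.

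For each bit of each digit, apply Lemma 8 to the $q/2$ programs whose value $a$ has that bit equal to 1. Use one $M$ for all programs and all digit assignments. The utility of the resulting instance equals the chosen bit. The instances do not depend on the digits, so these $bdT/3$ instances are shattered.

*Part (a).* Take $q=2$, so that each instance contains one program. All instances fit on a common set of $4T+3$ states: the start, the goal, one anchor per leaf, $T+1$ junctions, and two test states per step. The heuristic value of each state does not depend on the instance. Choose the largest $d$ with $4\cdot3^d+3\le n$. This gives $dT/3=\Omega(n\log n)$ shattered instances.

*Part (b).* Take the disjoint union of the graphs and identify their goals, so that instances differ only in their start. Use one PDB entry for the anchors of each leaf, one for the test states of each step, and one for all remaining states. This needs $2T+1$ entries. Each graph has at most $2+\frac q2(T+1+Tq)\le Tq^2$ states besides the goal. The union therefore has at most $1+bdT^2q^2/3$ states.

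Choose the largest $d$ with $2\cdot3^d+1\le m$, and the largest power of two $q$ with $q^4\le n^{\eta/(2+\eta)}$. For large $n$ we have $b,d\le q$, so the number of states is at most $m^2q^4\le n$. Pad the graph with states that lead directly to the goal. Since $T=\Theta(m)$, $d=\Theta(\log m)$ and $b=\Omega_\eta(\log n)$, the bound follows. ∎

### D.3 Proof of Theorem 5

Fix $r\ge1$. For $k\in[r]$, the instance $x_k$ has start $s$ and the following edges.

- The edge $s\to L_0$ costs 1. For $i\le k$, the edge $s\to R_i$ costs $3i-2-2^{-i}$.
- For $1\le i<k$, the edges $L_{i-1}\to z_i$, $L_{i-1}\to p_i$, $p_i\to w_i$ and $w_i\to L_i$ cost 1. The edge $R_i\to z_i$ costs 4, and $z_i\to w_i$ costs $1+2^{-i}$.
- The edges from $L_{k-1}$ and $R_k$ to the goal cost 1.

Together the instances use $5r-1$ states. Given bits $b_1,\dots,b_r$, put $y=\sum_ib_i2^{-i}+2^{-r-1}$. Set $h=0$ on $s$, the goal and all $z_i$. Set $h(w_i)=2$, $h(L_i)=h(p_i)=4$ and $h(R_i)=4+y$.

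We show by induction that, for each $i\le k$, the search reaches a point where OPEN is $\{L_{i-1},R_i,\dots,R_k\}$ and
$$g(L_{i-1})=\gamma:=3i-2+a,\qquad a=\sum_{j<i}b_j2^{-j}.$$
For $i=1$ this holds after $s$ is expanded. At such a point,
$$f(L_{i-1})=\gamma+4,\qquad f(R_i)=\gamma+4+(y-a-2^{-i}),$$
and $f(R_j)>\gamma+6$ for $j>i$. The term in parentheses has absolute value below $1/2$. It is positive if $b_i=1$ and negative if $b_i=0$. Suppose that $i<k$.

*Case $b_i=1$.* The search expands $L_{i-1}$ and then $z_i$. Now $w_i$ and $R_i$ have $f\le\gamma+\frac92$, so both are expanded before $p_i$, which has $f=\gamma+5$. The expansion of $p_i$ does not reopen $w_i$. Thus $g(L_i)=\gamma+3+2^{-i}$.

*Case $b_i=0$.* The search expands $R_i$, whose $g$-cost lies in $(\gamma-1,\gamma)$. Then $z_i$ has $f<\gamma+4$ and is expanded, which gives $f(w_i)>\gamma+6$. Next $L_{i-1}$ is expanded without reopening $z_i$. Then $p_i$ is expanded and lowers $g(w_i)$ to $\gamma+2$, and $w_i$ is expanded. Thus $g(L_i)=\gamma+3$.

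This completes the induction. At $i=k$, the goal is selected immediately after the first of $L_{k-1}$ and $R_k$. The path through $R_k$ costs $3k-1-2^{-k}$, while every path through $L_{k-1}$ costs at least $3k-1$. Hence $u_h(x_k)=b_k$, and the $r$ instances are shattered. Taking $r=\lfloor n/5\rfloor$ gives the first claim.

Disjoint copies of these instances with a shared goal use at most $5r^2$ states. This gives the second claim. ∎
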